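# The cost of unaligned data in RandONets: fast solvers and a conditional quartic lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Projection-based Operator Networks (RandONets) are trained by one linear least-squares solve. When the widths, the number of input functions and the number of observations per function are of order $N$, Fabiani, Kevrekidis, Siettos and Yannacopoulos count $O(N^3)$ operations for aligned data and $O(N^6)$ for unaligned data. We study how far the second count can be lowered for tanh trunks, in exact arithmetic, with Tikhonov parameter and tolerance at least inverse polynomial in $N$. Let $\omega$ be an exponent for matrix multiplication.

On an interval, $\tilde O(N^{\omega+1})$ operations suffice for every trunk with polynomially bounded slopes. On a square, with uniformly distributed weights and biases, $\tilde O(N^{3\omega/2})$ operations suffice with high probability if the slope bound lies between $\log^2N$ and $\sqrt N/\log^{10}N$. Known values of $\omega$ put both exponents below $3.56$.

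If the slope bound is at least $N\log^4N$, we prove that a typical random trunk on the square can simulate every polynomially bounded sparse linear system with $N^2/\log^4N$ nonzero entries. The worst-case training exponent is then at least $4$, unless such systems can be solved in subquadratic time. An upper bound of $\omega+2$ always holds.

## 1 Introduction

Learning operators from data has become a standard task of scientific machine learning. The networks of Chen and Chen [2], and the DeepONets [3] that grew out of them, pair a branch network that reads the input function with a trunk network that reads the output location. RandONets [1] draw both hidden layers at random and fit only the matrix that couples them. If all outputs are observed on one grid, this fit splits into two small problems. If each output has its own locations, the splitting is lost, and the count in [1] rises from $N^3$ to $N^6$. Its authors therefore recommend interpolating onto a common grid whenever possible.

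Similar least-squares problems occur in pairwise learning and tensor completion. Airola and Pahikkala [4] give fast matrix–vector products, which Brust and Kolda [5] combine with a preconditioner built from the aligned problem. Ghadiri et al. [6] bound the number of iterations of a related method by the ratio between the complete and the observed Gram matrices. For arbitrary data, the standard guarantees are $O(N^5)$ from conjugate gradients and $O(N^{2\omega})$ from dense elimination. Faster direct solvers are known for models designed to be local, such as state-space Gaussian processes [7] and gated extreme learning machines [8]. In the other direction, Kyng and Zhang [9] showed that several structured linear systems are as hard as general ones; see also [10, 11]. Such reductions are free to design the matrix. In a RandONet the features are random, and only the data can be designed.

Here we show that the cost depends on the dimension of the output domain and on the bound $a$ on the trunk slopes. Table 1 lists the exponents.

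| Domain and trunk | Classical products | Fast products | Conditional lower bound |
|---|---|---|---|
| Interval, any trunk, $a\le N^{O(1)}$ | $4$ | $\omega+1<3.38$ | $3$, for random trunks with $a\ge N\log^4N$ |
| Square, random, $\log^2N\le a\le\sqrt N/\log^{10}N$ | $4.5$ | $3\omega/2<3.56$ | none proved |
| Square, random, $a\ge N\log^4N$ | $5$ | $\omega+2<4.38$ | $4$ |

*Table 1. Exponents of unaligned training, to be compared with the exponent 6 of [1]. The lower bounds assume hypotheses on sparse linear systems, stated in Section 2. They meet the upper bounds if $\omega$ can be taken arbitrarily close to 2.*

The proofs rest on three facts about tanh trunks.

- On an interval, all features can be expanded in one short list of exponentials.
- On a square, gentle random features are spectrally equivalent to a local multiscale family, although each feature is global.
- Steep random features join two opposite sides of the square by an expander graph, through which data can route arbitrary linear constraints.

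We combine these with known tools: exponential recursions [13], sparse embeddings of least-squares problems [14], spectral approximation by random features [15], nested dissection [16], routing by random walks [17] and Beneš networks [18].

Section 2 fixes the problem, and Section 3 establishes the structural facts. Section 4 derives the bounds in three case studies. Section 5 lists what remains open.

## 2 Description of the problem

Let $\Omega=[0,1]^d$ with $d\in\{1,2\}$. The trunk consists of the features
$$t_k(y)=\tanh(\alpha_k\cdot y+\beta_k),\qquad \|\alpha_k\|_\infty\le a,\quad k=1,\dots,N,$$
where $a\ge1$. In a *random trunk*, the pairs $(\alpha_k,\beta_k)$ are independent and uniform on $[-a,a]^d\times[-3a,3a]$.

A data set consists of $S$ triples $(b_\ell,y_\ell,v_\ell)$. Here $b_\ell\in[-1,1]^M$ is the vector of branch features of an input function, and $v_\ell$ is the output observed at $y_\ell\in\Omega$. The unknown is a matrix $W$ with rows $w_1,\dots,w_N\in\mathbb R^M$. Put
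$$(ZW)_\ell=\sum_k t_k(y_\ell)\,b_\ell\cdot w_k,\qquad J(W)=\|ZW-v\|^2+\lambda\|W\|_F^2 .$$
For $\lambda,\varepsilon\in(0,1]$, *training to tolerance $\varepsilon$* means finding $W$ with $J(W)\le(1+\varepsilon)\min J$. The data are *balanced* if $M\le N$, $S\le N^2$, and the $b_\ell$ come from a list of at most $N$ vectors. This is the regime of the $N^6$ count.

We count exact real operations, including comparisons and elementary functions. We fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations; $\omega=2.372$ is admissible [22]. The symbol $\tilde O$ hides powers of $\log N$, and "with high probability" means with probability tending to 1 as $N\to\infty$.

Fix $\kappa>0$. A *sparse system of size $D$* is a system $Ax=c$ such that:

- $A$ is an integer matrix with at most $D$ nonzero entries and no zero row or column;
- $|A_{ij}|\le D^\kappa$, and some solution has $\|x\|_\infty\le D^\kappa$.

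Solving it means finding $\hat x$ with $\|A\hat x-c\|_\infty\le D^{-\kappa}$. Conjugate gradients on the normal equations does this in $O(D^2)$ operations, and we know of no smaller exponent. For polynomial condition number, the same exponent was only recently attained in bit operations [12]. Our reductions are unconditional. To read them as lower bounds we use the following hypotheses, which are of the kind considered in [10, 11].

**(H)** There is no $\delta>0$ such that, for every $\kappa$, sparse systems of size $D$ can be solved in randomized time $O(D^{2-\delta})$.

**(H′)** There is no $\delta>0$ such that, for every $\kappa$, any $D$ sparse systems of size $D$ can be solved together in randomized time $O(D^{3-\delta})$.

**Remark on the branch.** Our reductions choose the vectors $b_\ell$, and both branches of [1] permit this when there are $M$ sensors. The Gaussian weight matrix is then almost surely invertible. So every $b\in[-1,1]^M$ is, up to a fixed scale, the Johnson–Lindenstrauss embedding of some input. Taking arccosines gives the same for Fourier features. The scale is absorbed into $\lambda$, and $N$ such inputs can be found in $O(N^\omega)$ operations.

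## 3 Methods

### 3.1 Preliminaries

A positive definite $n\times n$ matrix can be inverted in $O(n^\omega)$ operations. We also use three published results.

*Matrix Chernoff bound* [19]. Consider independent positive semidefinite $n\times n$ matrices of norm at most $R$, whose expected sum is at least $\mu I$. Their sum is at least $\mu I/2$, except with probability $ne^{-\mu/8R}$.

*Cheeger's inequality* [20]. Suppose a multigraph has degrees at most 4, and at least $h|X|$ edges leave every set $X$ of at most half its vertices. Then the second eigenvalue of its Laplacian is at least $h^2/8$.

*Beneš networks* [18]. There is a graph with $n$ inputs, $n$ outputs and $O(n\log n)$ vertices and edges in which every permutation is realized by vertex-disjoint paths from inputs to outputs. The paths can be found in $\tilde O(n)$ operations.

The block Lanczos method [21] gives a baseline that uses no property of the features.

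**Proposition 1.** *For balanced data and any trunk, a randomized algorithm minimizes $J$ in $O(N^{\omega+2})$ operations, almost surely.*

*Proof.* Let $H=Z^TZ+\lambda I$. We can apply $Z$ to $N$ matrices at once in $O(N^{\omega+1})$ operations. First multiply each matrix by the list of branch vectors. Then, for an input with $n_j$ observations, perform one $n_j\times N\times N$ product. The same bound holds for $Z^T$.

Start block Lanczos from $Z^Tv$ and a Gaussian block $G$ with $N$ columns. Each step, including orthogonalization through Gram matrices, costs $O(N^{\omega+1})$.

Fewer than $M$ eigenvalues of $H$ have multiplicity above $N$. Let $p$ be the monic polynomial with these simple roots, and let $E$ be the sum of the other eigenspaces. Sort an eigenbasis of $E$ by eigenvalue and deal it cyclically into $N$ classes. Each class has at most $M$ vectors, with distinct eigenvalues. If the columns of $G$ were the class sums, the blocks $H^ip(H)G$, $i<M$, would span $E$ by Vandermonde's determinant. They therefore span $E$ for almost every $G$.

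Since $p(H)$ maps into $E$, the Krylov space is invariant after $2M$ steps. It then contains the minimizer, which a block tridiagonal solve finds in $O(N^{\omega+1})$ operations. ∎

### 3.2 A common exponential basis on the interval

**Proposition 2.** *For every integer $p\ge1$ there are $r=p(1+\lceil\log_2 2pa\rceil)$ numbers $\mu_q\ge0$ with the following property. For all $\alpha\in[0,a]$ and $x_0\ge0$, one can compute in $r^{O(1)}$ operations coefficients $\gamma_q$ such that*
$$\Big|\tanh(\alpha x+x_0)-\sum_{q=1}^r\gamma_qe^{-\mu_qx}\Big|\le2^{1-p}\qquad(0\le x\le1).$$

*Proof.* With $z=e^{-2(\alpha x+x_0)}$, the hyperbolic tangent equals $\sum_{i\ge1}((1-z)/2)^i$. Keeping $p$ terms costs at most $2^{-p}$. What remains is a combination of functions $e^{-\mu x}$, $0\le\mu\le2pa$, whose coefficients have absolute sum at most $p$.

Interpolate $\mu\mapsto e^{-\mu x}$ at $p$ Chebyshev nodes on each of $[0,1],[1,2],[2,4],\dots$. These nodes are the $\mu_q$. On $[m,2m]$ the error is at most
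$$2(m/4)^p\,x^pe^{-mx}/p!\le2\cdot4^{-p},$$
and the bound $2\cdot4^{-p}$ also holds on $[0,1]$. The total error is at most $2^{-p}+2p4^{-p}\le2^{1-p}$. ∎

### 3.3 A local substitute for a gentle trunk on the square

Call a quantity *negligible* if it is $O(N^{-c})$ for every $c$. Let $z$ range over finite signed measures on $\Omega$, with total variation $\|z\|_1$. For quadratic forms, write $F\lesssim G$ if
$$F(z)\le(\log N)^{O(1)}G(z)+\eta\|z\|_1^2\quad\text{for all }z,$$
with $\eta$ negligible. Write $F\approx G$ if this holds in both directions.

**Proposition 3.** *Let $d=2$ and $\log^2N\le a\le\sqrt N/\log^{10}N$. There are explicit functions $\psi_j$, each vanishing outside a rectangle $R_j\subset\Omega$, such that every square of side $1/a$ meets $\tilde O(1)$ of the $R_j$. With high probability a random trunk satisfies*
$$F(z):=\frac1N\sum_k\langle z,t_k\rangle^2\approx\sum_j\langle z,\psi_j\rangle^2 .$$

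*Proof.* Put $L=\lceil\log^2N\rceil$.

(a) *Removing the mass.* With high probability a fixed fraction of the features have $|\beta_k|\ge5a/2$. These are constant on $\Omega$, equal to $\pm1$, up to a negligible error. Hence $\langle z,1\rangle^2\lesssim F(z)$. The point mass $\delta_0$ at the origin has $F(\delta_0)\le1$, so
$$F(z)\approx\langle z,1\rangle^2+F\big(z-\langle z,1\rangle\delta_0\big).\tag{1}$$
Until the end of step (d) we assume $\langle z,1\rangle=0$.

(b) *Removing the randomness.* Let $g(\alpha,\beta)=\int\tanh(\alpha\cdot y+\beta)\,dz(y)$ and
$$I(z)=a^{-3}\int_{a/2\le\|\alpha\|_\infty\le a}\int_{\mathbb R}g^2\,d\beta\,d\alpha .$$
We claim that $F\approx I$. Up to sign and exchange of coordinates, the domain of integration is parametrized by
$$(\alpha,\beta)=\rho(1,\sigma,\nu),\qquad\rho\in[a/2,a],\quad|\sigma|\le1,\quad\nu\in\mathbb R .$$
For $|\nu|>3$ we have $|g|\le2e^{-a(|\nu|-2)}\|z\|_1$, so this range is negligible. Cut the rest into $O(a^2)$ boxes by dividing the ranges of $\sigma$ and $\nu$ into intervals of length $1/\lceil a\rceil$. Then $I$ is comparable to $a^{-2}$ times the sum over boxes of the mean of $g^2$. The law of one feature dominates $ca^{-2}$ times the uniform probability on each box.

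Rescale a box to the unit cube. A complex displacement of small size $c$ changes the real number $X=\rho(y_1+\sigma y_2+\nu)$ by $O(c)(1+|X|)$. The function $\tanh$ is holomorphic and bounded on $\{|\mathrm{Im}\,w|\le(1+|\mathrm{Re}\,w|)/2\}$. So, on each box, $g$ is within $O(e^{-cL})\|z\|_1$ of a polynomial of degree $L$ in each variable.

The orthonormal Legendre basis of these polynomials has sum of squares at most $(L+1)^6$. Apply the matrix Chernoff bound on each box with $R=(L+1)^6$ and $\mu=cN/a^2\ge c'L^{10}$. A union bound gives $I\lesssim F$ with high probability.

For the converse we use the classical self-decomposability of the logistic law. For $0<\theta\le1$,
$$\frac{\sinh(\theta\pi s/2)}{\theta\sinh(\pi s/2)}=\prod_{j\ge1}\Big(\theta^2+\frac{1-\theta^2}{1+s^2/4j^2}\Big)$$
is the characteristic function of a random variable $X_\theta$. The density $\frac12\operatorname{sech}^2$ has characteristic function $(\pi s/2)/\sinh(\pi s/2)$. It follows that
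$$\tanh x=\mathbb E\tanh\big((x+X_\theta)/\theta\big).$$
With $\theta=\|\alpha_k\|_\infty/a$, this writes $t_k$ as a mixture of features with $\rho=a$.

Averaged over $(\alpha_k,\beta_k)$, the mixing law has uniform $\sigma$, and $\nu$ has conditional density at most $1/6$. The masses that the $N$ mixtures put on a given box are thus independent numbers in $[0,1]$ of mean $O(a^{-2})$. With high probability their sum is $O(N/a^2)$ for every box. Jensen's inequality and the Legendre bound now give
$$F\lesssim a^{-2}\sum_{\text{boxes}}\sup g^2\lesssim I .$$

(c) *Passing to frequencies.* The Fourier transform of $g$ in $\beta$ has modulus $\pi|\hat z(s\alpha)|/|\sinh(\pi s/2)|$. Apply Plancherel's identity and substitute $\xi=s\alpha$, as is usual for ridge functions. With $u=\|\xi\|_\infty/a$, we get
$$I(z)=\pi a^{-3}\int|\hat z(\xi)|^2\int_u^{2u}\frac{ds}{s^2\sinh^2(\pi s/2)}\,d\xi .$$
The inner integral is of order $u^{-3}(1+u)e^{-\pi u}$, while $\sum_{j\ge0}8^je^{-\pi2^ju}$ is of order $(1+u^{-3})e^{-\pi u}$. The two agree within a factor $O(L^2)$ for $u\le L$, and the range $u>L$ is negligible for both. Hence
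$$I(z)\approx\sum_{h=a,\,a/2,\,\dots}h^{-3}\int|\hat z(\xi)|^2e^{-\pi\|\xi\|_\infty/h}\,d\xi .\tag{2}$$
Since $|\hat z(\xi)|\le2\|\xi\|_\infty\|z\|_1$, the term of scale $h$ is $O(h)\|z\|_1^2$. We may therefore keep only the $O(L)$ scales $h\ge\exp(-L^{3/4})$.

(d) *Returning to space.* Let
$$\varphi_h(y)=\operatorname{sech}\big(h(y_1+y_2)\big)\operatorname{sech}\big(h(y_1-y_2)\big).$$
Its Fourier transform is a constant times $h^{-2}\operatorname{sech}\frac{\pi(\xi_1+\xi_2)}{4h}\operatorname{sech}\frac{\pi(\xi_1-\xi_2)}{4h}$. So $|\hat\varphi_h|^2$ is of order $h^{-4}e^{-\pi\|\xi\|_\infty/h}$, and the term of scale $h$ in (2) is of order
$$h\int_{\mathbb R^2}\langle z,\varphi_h(\cdot-x)\rangle^2dx .$$
Replace the integral by the trapezoidal sum over a lattice of mesh $1/(hL)$. Then replace $\varphi_h$ by its restriction $\tilde\varphi_h$ to $\|y\|_\infty\le L/h$. The function $\varphi_1$ is holomorphic and exponentially decaying in a tube around $\mathbb R^2$. Both errors are therefore $O(h^{-1}e^{-cL})\|z\|_1^2$, the first by Poisson summation. This is negligible at the retained scales.

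By (1), we may take for the $\psi_j$ the constant 1 and the functions
$$h^{-1/2}\big(\tilde\varphi_h(y-x)-\tilde\varphi_h(-x)\big),$$
with $x$ ranging over the lattice points whose bump meets $\Omega$. A square of side $1/a$ meets $O(L^4)$ bumps of each scale. In particular, only $\tilde O(1)$ bumps are nonzero at the origin. For these and for the constant, take $R_j=\Omega$. For the others, take the support of the bump within $\Omega$. ∎

### 3.4 The graph of a steep trunk

Put $\tau=\log^{3/2}N$. The *strip* of feature $k$ is the set where $|\alpha_k\cdot y+\beta_k|\le\tau$. A point is *clean* if $|\alpha_k\cdot y+\beta_k|\ge\tau$ for all $k$.

On the square, a feature is *isolated* if its strip contains no corner and meets no other strip on $\partial\Omega$. On the interval, it is isolated if its strip contains no endpoint and meets no other strip in $\Omega$. Where an isolated strip meets a side of the square, or the interval, the two ends of the intersection are clean.

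On the square, a *wire* is a feature whose zero line meets both the left and the right side. The $n$ wires cut each of these sides into $n+1$ *gaps*, so every wire borders four gaps. A gap between two wires is *inner*. Let $\Gamma$ be the multigraph whose vertices are the wires and whose edges are the inner gaps. It is a union of two Hamiltonian paths.

**Proposition 4.** *Let $a\ge N\log^4N$. With high probability, all but $o(N/\log N)$ features of a random trunk are isolated. For $d=2$, with high probability also:*

1. *$n\ge N/40$;*
2. *more than $|X|/50$ edges leave every nonempty set $X$ of at most $n/2$ wires;*
3. *$\Gamma-K$ is connected whenever the wires of $K$ have mutual distances above 400 in $\Gamma$.*

*Proof.* A random strip meets a given axis-parallel segment of length $l\ge0$ with probability at most $(2\tau+al)/6a$. The expected length of its intersection with a side, or with the interval, is at most $\mathbb E\min(1,2\tau/|\alpha_i|)=O(\tau\log a/a)$. A feature thus fails to be isolated with probability $O(N\tau\log a/a)=O(\log^{-3/2}N)$. Markov's inequality gives the first claim.

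A line with heights $\xi,\xi'\in[0,1]$ on the two sides has $\alpha_1=\alpha_2(\xi-\xi')$ and $\beta=-\alpha_2\xi$. The Jacobian is $\alpha_2^2$, so the heights have the constant density
$$\int_{-a}^a\frac{\alpha_2^2}{24a^3}\,d\alpha_2=\frac1{36}.$$
This proves (1). It also shows that, given $n$, the two orders of the wires differ by a uniform permutation.

At most $2(50en/q)^{q/50}$ subsets of a path have at most $q/50$ boundary edges. So the expected number of $q$-sets with this property in both paths is at most
$$4(50en/q)^{q/25}\binom nq^{-1}\le4\big[(50e)^{1/25}(q/n)^{24/25}\big]^q .$$
This is at most $4(0.63)^q$ for $q\le n/2$, and it tends to 0 for each fixed $q$. Summing over $q$ gives (2).

The first and last wires on the left are not cut vertices. For $1<k<n$, the $k$th wire is a cut vertex only if it splits the others into the same two sets on both sides. This has probability $2(k-1)!(n-k)!/n!\le2/(n(n-1))$. So with high probability there is no cut vertex.

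Suppose that $\Gamma-K$ is disconnected. Take a component $C$ with $|C|\le n/2$, and let $B\subset K$ be its set of neighbours. Then $|B|\ge2$, and (2) gives $|C|<200|B|$. Each wire of $B$ is joined through $C$ to another wire of $B$. Hence its ball of radius 200 contains at least 200 vertices of $C$. These balls are disjoint, so $|C|\ge200|B|$, a contradiction. ∎

### 3.5 Encoding linear systems with few input functions

All systems below have $N^{O(1)}$ equations. We say that $E'$ *extends* $E$ if the unknowns of $E$ are specified linear forms in those of $E'$, and:

- every solution of $E$ comes from a solution of $E'$ whose norm is at most $N^{O(1)}$ times as large;
- every equation of $E$ is a combination of equations of $E'$ with coefficients bounded by $N^{O(1)}$.

The exponents may depend on $\kappa$. A bounded number of extensions can be composed. A system is *elementary* if each equation involves at most three unknowns, with coefficients $\pm1$.

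**Proposition 5.** *(a) A sparse system of size $D\le N^2$ has an elementary extension with $O(D\log D)$ equations.*

*(b) For each $q\le N$ there is a list of $O(q\log q)$ vectors in $\{0,\pm1\}^{O(q\log q)}$ with the following property. Every elementary system of at most $q$ equations in $x_1,\dots,x_q$ has an extension, obtained by adding unknowns, whose coefficient vectors all belong to the list.*

*Both extensions can be computed in nearly linear time.*

*Proof.* (a) We use binary expansion, as in [9]. For each nonzero $A_{ij}$, generate $2x_j,4x_j,\dots$ by repeating the equations $x'=x$ and $x''=x+x'$. Accumulate the signed terms of row $i$ one at a time, and set the result equal to $c_i$.

(b) Give each of the $q$ possible equations three new unknowns, its slots, and write the equation in its slots. This needs at most $27q$ coefficient vectors. Call the $q$ unknowns and the $3q$ slots *ports*.

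Take a Beneš network with $4q$ inputs, and introduce one unknown per vertex. Equate port $i$ with input $i$ and with output $i$. Choose a permutation of the ports in which each $x_j$ forms a cycle with the slots that stand for it, and unused slots are fixed. Equate the two ends of every edge on the paths realizing this permutation. On the ports, these equations say exactly that each used slot equals its unknown. Their coefficient vectors come from a list that depends only on $q$. ∎

Now define
$$f(y)=\tfrac12\sum_k\operatorname{sgn}(\alpha_k\cdot y+\beta_k)\,w_k\in\mathbb R^M .$$
We call the coordinates $f_j$ *channels*.

**Proposition 6.** *Let $M\le N$, let $S\le N^2$, and let the points $y_\ell$ be clean. Suppose that the system $2b_\ell\cdot f(y_\ell)=v_\ell$, in the unknown $W$, extends a system $E$ that has a solution of norm $N^{O(1)}$. Then there is $\lambda\ge N^{-O(1)}$ such that, for large $N$, every $W$ with $J(W)\le2\min J$ satisfies all equations of $E$ to within $N^{-2\kappa}$.*

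*Proof.* Write the system as $Z_0W=v$. For some $C=N^{O(1)}$ it has a solution $W_0$ with $\|W_0\|_F\le C$, and the residuals of $E$ are always at most $C\|Z_0W-v\|$. Put $\sqrt\lambda=N^{-2\kappa}/4C^2$.

Cleanness gives $\|Z-Z_0\|\le2e^{-2\tau}N^2\le\sqrt\lambda$ for large $N$. Hence $J(W)\le2J(W_0)\le4\lambda C^2$. So $\|W\|_F\le2C$ and $\|ZW-v\|\le2C\sqrt\lambda$. Therefore $\|Z_0W-v\|\le4C\sqrt\lambda$, as required. ∎

## 4 Results

### 4.1 Case study 1: the interval

**Theorem 1.** *Let $d=1$. For every trunk and every data set, training to tolerance $\varepsilon$ takes*
$$(S+NM)\,M^{\omega-1}\log^{O(1)}\!\Big(2+\frac{aSNM}{\lambda\varepsilon}\Big)$$
*operations. This is $\tilde O(N^{\omega+1})$ when $M\le N$, $S\le N^2$ and $a/(\lambda\varepsilon)\le N^{O(1)}$.*

*Proof.* After an affine change of variable, which at most doubles $a$, the locations lie in $(0,1)$. After changes of sign, all $\alpha_k\ge0$. Let $c_k$ be the point of $[0,1]$ nearest to the zero of $t_k$. For a constant feature, take $c_k=0$ if it is nonnegative and $c_k=1$ otherwise. Sort so that $c_1\le\dots\le c_N$. Proposition 2 approximates $t_k$, to within $2^{1-p}$, by
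$$\tilde t_k(y)=\pm\sum_{q=1}^r\gamma_{kq}e^{-\mu_q|y-c_k|},$$
with the plus sign for $y\ge c_k$. Let $\tilde Z$ be the corresponding design matrix.

For a small $\sigma>0$, introduce vectors in $\mathbb R^M$ related by
$$X_{kq}=e^{-\mu_q(c_k-c_{k-1})}X_{k-1,q}+\gamma_{kq}w_k+\sigma e_{kq},$$
$$Y_{kq}=e^{-\mu_q(c_{k+1}-c_k)}Y_{k+1,q}+\gamma_{kq}w_k+\sigma e'_{kq}.$$
Terms with index $0$ or $N+1$ are absent. If exactly $k$ of the centres are at most $y_\ell$, predict observation $\ell$ by
$$b_\ell\cdot\sum_q\big(e^{-\mu_q(y_\ell-c_k)}X_{kq}-e^{-\mu_q(c_{k+1}-y_\ell)}Y_{k+1,q}\big).$$
Unrolling the recursions shows that the predictions equal $\tilde ZW+\sigma Q(e,e')$, where $Q$ has entries in $[-1,1]$.

Let $J_1$ and $J_2$ be the Tikhonov objectives in $(W,e,e')$, with parameter $\lambda$, for the design matrices $[Z,0]$ and $[\tilde Z,\sigma Q]$. These matrices differ in norm by at most $(2^{1-p}+\sigma\sqrt{2r})\sqrt{SNM}$. Choose a logarithmic $p$, and then $\sigma$, to make this at most $\varepsilon\sqrt\lambda/8$. By the triangle inequality, $\sqrt{J_1}$ and $\sqrt{J_2}$ agree everywhere within a factor $1+\varepsilon/8$. Since $\min J_1=\min J$, the minimizer of $J_2$ satisfies
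$$J(W)\le J_1(W,e,e')\le(1+\varepsilon/8)^4\min J\le(1+\varepsilon)\min J .$$

The change of variables from $(W,e,e')$ to $(W,X,Y)$ is invertible. Group the new variables by $k$ into $N$ blocks of size $m=(2r+1)M$. Every squared term of $J_2$ involves at most two consecutive blocks, so its Hessian is positive definite and block tridiagonal.

The $S_k$ observations between two consecutive centres contribute a Gram matrix, which costs $O((1+S_k/m)m^\omega)$. Block elimination costs $O(Nm^\omega)$. The total is $O(Sm^{\omega-1}+Nm^\omega)$. Sorting and computing the $\gamma_{kq}$ also fit the stated bound. ∎

**Theorem 2.** *Let $d=1$, $M=N$ and $a\ge N\log^4N$, and fix $\kappa$. With high probability over a random trunk, each of the following tasks reduces to one training problem with tolerance 1, $S\le N^2$ and $\lambda\ge N^{-O(1)}$.*

1. *Solving up to $N/13$ sparse systems of size at most $N/\log^3N$. The data are balanced, and the reduction takes $\tilde O(N^2)$ operations.*
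2. *Solving, to residual $N^{-\kappa}$, up to $N/13$ systems with matrices in $[-1,1]^{N\times N}$ and solutions bounded by $N^\kappa$. The data need not be balanced, and the reduction takes $O(N^3)$ operations.*

*Proof.* A feature has its zero in $[0,1]$ with probability $1/12$. By Proposition 4, some $n\ge N/13$ of these features are isolated. Orient them to be increasing, number them from left to right, and let $y_i$ be the right end of the $i$th strip.

The vectors $f(y_i)$ can be prescribed freely. Indeed, set $w_1=f(y_1)+f(y_n)$, set $w_i=f(y_i)-f(y_{i-1})$ for $1<i\le n$, and give all other features weight zero.

Impose the $i$th system on the coordinates of $f(y_i)$. For task 1, first apply Proposition 5 with $q=O(N/\log^2N)$. This uses $O(N/\log N)$ channels and branch vectors. Proposition 6 then applies, and the solutions are read from $W$ by cumulative sums. ∎

Thus (H′) excludes every exponent below 3 for balanced data. For data that need not be balanced, lowering the exponent $\omega+1$ of Theorem 1 would solve batches of dense systems with an exponent below $\omega$ per system.

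### 4.2 Case study 2: the square with gentle slopes

**Theorem 3.** *Let $d=2$ and $\log^2N\le a\le\sqrt N/\log^{10}N$, and fix $\kappa$. With high probability a random trunk has the following property. For all balanced data and all $\lambda,\varepsilon\ge N^{-\kappa}$, training takes*
$$\tilde O\big(N^{\omega+1}+(aN)^\omega\big)\le\tilde O(N^{3\omega/2})$$
*operations.*

*Proof.* Let $Z'$ be the design matrix in which the trunk is replaced by the functions $\sqrt N\psi_j$ of Proposition 3. For $\zeta\in\mathbb R^S$, put $z_i=\sum_\ell\zeta_\ell b_{\ell i}\delta_{y_\ell}$. Then
$$\|Z^T\zeta\|^2=N\sum_{i=1}^MF(z_i),\qquad\|z_i\|_1^2\le S\|\zeta\|^2,$$
and the analogous identity holds for $Z'$. The negligible terms are absorbed by $\lambda$. So $H=ZZ^T+\lambda I$ and $H'=Z'Z'^T+\lambda I$ agree, as quadratic forms, within polylogarithmic factors.

Solve $H\zeta_*=v$ by conjugate gradients with preconditioner $H'$, and return $W=Z^T\zeta$. We have
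$$\min J=\lambda\|\zeta_*\|_H^2,\qquad J(W)-\min J\le\|Z\|^2\|\zeta-\zeta_*\|_H^2 .$$
Hence $\tilde O(1)$ iterations suffice. Products with $Z$, $Z'$ and their transposes cost $\tilde O(N^3)$. By the Woodbury identity, applying $H'^{-1}$ reduces to solving a system with matrix $Z'^TZ'+\lambda I$.

For this we use nested dissection. Partition $\Omega$ by a quadtree whose leaves have side between $1/2a$ and $1/a$. Each leaf meets $\tilde O(1)$ rectangles $R_j$. The Gram matrices of all leaves therefore cost $\tilde O(SM^{\omega-1}+a^2M^\omega)=\tilde O(N^{\omega+1})$.

Moving up the tree, eliminate the $M$ unknowns of $\psi_j$ at the first square that contains $R_j$. At an internal square of side $l$, each function still present has a rectangle that meets a child without being contained in it. That rectangle meets the boundary of the child, so there are $\tilde O(al)$ such functions. The Schur complements cost in total
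$$\sum_l l^{-2}\,\tilde O\big((alM)^\omega\big)=\tilde O\big((aM)^\omega\big).\qquad∎$$

### 4.3 Case study 3: the square with steep slopes

**Theorem 4.** *Let $d=2$, $M=N$ and $a\ge N\log^4N$, and fix $\kappa$. With high probability a random trunk has the following property. Every sparse system of size $D\le N^2/\log^4N$ can be converted, in expected time $\tilde O(N^2)$, into balanced data and a parameter $\lambda\ge N^{-O(1)}$. Any $W$ with $J(W)\le2\min J$ then yields a solution of the system in $O(N^2)$ further operations. All locations belong to one set of at most $2N$ boundary points.*

*Proof.* Assume the conclusions of Proposition 4, and orient each wire to be positive above its zero line. By Proposition 5(a), we may start from an elementary system with $O(N^2/\log^3N)$ equations. We build an extension of the form required by Proposition 6.

(a) *Each good wire gives a relation.* Call an inner gap *good* if both its wires are isolated and no zero line of a non-isolated feature crosses it. Call a wire *good* if all four of its gaps are good, and *bad* otherwise. Each non-isolated feature spoils a bounded number of wires, so only $o(N/\log N)$ wires are bad.

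In each good gap, choose as location the upper end of the strip of its lower wire. This point is clean, and we identify the gap with it.

Consider an isolated feature $k$ that is not a wire but whose zero line meets the left or right side. Its line also meets the top or bottom side. At the two ends of its strip on that side, impose $f_j=0$ in every channel $j$ used below. The difference of the two equations is $w_{kj}=0$.

Let a good wire have gaps $p^-,p^+$ on the left and $q^-,q^+$ on the right, listed from below. Between $p^-$ and $p^+$, and between $q^-$ and $q^+$, the only features that change sign are the wire itself and features whose weights we have just set to zero. Hence
$$f_j(p^+)-f_j(p^-)=f_j(q^+)-f_j(q^-)\tag{3}$$
is a combination of the imposed equations with coefficients $0,\pm1$.

(b) *Enough freedom remains.* To construct solutions, give all non-wires weight zero and require the wire weights to sum to zero. Then $f$ vanishes on the top and bottom sides, so the equations of (a) hold. In each gap, $f$ equals the sum of the weights of the wires below it. In particular, a channel can be prescribed freely on all inner gaps of one side.

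Colour the wires greedily with $O(1)$ colours, so that wires of equal colour have distance above 400 in $\Gamma$. Let $K$ be a set of good wires of one colour. We claim that a channel can instead be prescribed on the four gaps of every wire in $K$, subject only to (3).

The prescription fixes the weights in $K$. The other wires form maximal runs on the left and on the right, and the prescription fixes the total weight of each run. On either side these totals add up to $-\sum_{k\in K}w_{kj}$.

Form the bipartite graph whose vertices are the runs and whose edges are the wires outside $K$. It is connected, because $\Gamma-K$ is. Choose a spanning tree, give the other edges weight zero, and determine the weights on the tree by removing leaves. The condition at the last vertex holds because the two sides have equal totals. Each weight is $O(N)$ times the largest prescribed value. This proves the claim.

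(c) *Routing through good wires.* Let $P=I-\mathcal L/8$, where $\mathcal L$ is the Laplacian of $\Gamma$. By Cheeger's inequality there is $T=O(\log N)$ such that all entries of $P^t$ lie in $[1/2n,2/n]$ for $t\ge T$. Call a wire $x$ a *home* if
$$\sum_{t=0}^TP^t(x,\text{bad wires})\le\tfrac1{16}.$$
Homes are good. Since $P$ is doubly stochastic, this sum has average $o(1)$ over $x$. So at least $n/2$ wires are homes.

Distribute the equations evenly over the homes. Give each equation its own copies of its unknowns, stored as channel values in the upper left gap of its home, and impose the equation there. All homes share one set of $O(N/\log^3N)$ channels for this purpose.

Arrange the copies of each unknown in a chain, and call each consecutive pair a *demand*. Each home holds at most $\Delta=O(N/\log^3N)$ endpoints of demands.

For a demand with homes $x,x'$, sample a walk of length $2T$ from $x$, conditioned to end at $x'$. Its probability of being at wire $k$ at time $t$ is
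$$\frac{P^t(x,k)P^{2T-t}(k,x')}{P^{2T}(x,x')}\le\begin{cases}4P^t(x,k),&t\le T,\\4P^{2T-t}(x',k),&t\ge T.\end{cases}$$
So the walk avoids the bad wires with probability at least $1/2$. Resample until it does, which at most doubles these probabilities.

Summing over demands, the expected number of walks through any wire is at most $8\Delta(T+1)$. The walks are independent. By Chernoff's bound, with high probability every wire carries $O(\Delta\log N)$ of them; otherwise we repeat the sampling. Erase loops to obtain paths. Since $P$ is sparse, its powers and all the paths take expected time $\tilde O(N^2)$.

(d) *Turning paths into equations.* Reserve $O(\Delta\log N)$ new channels for each colour. A path enters each of its wires through one gap and leaves through one gap. The first and last of these gaps are the ones that store the two copies.

Whenever the entry and exit gaps of a wire differ, take a channel $j$ of its colour that has not yet been used at that wire. Impose $f_j=0$ in its other two gaps. By (3), the values of $f_j$ in the entry and exit gaps then agree up to a known sign. In each gap along the path, equate the arriving and the departing channel, with the sign that preserves the transported value.

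The equality of the two copies is a combination of these equations and instances of (3). Conversely, take any solution of the elementary system. It prescribes each storage channel on left gaps only. It prescribes each routing channel around wires of one colour, in accordance with (3). By (b), all these values are attained by polynomially bounded weights.

(e) *Using few input functions.* Each good gap now carries an elementary system of at most $q$ equations in the same $q=O(N/\log^2N)$ channels. Replace it by the extension from Proposition 5(b). Store the added unknowns in new channels, with one set for all left gaps and another for all right gaps. By (b), these channels can take the required values.

Altogether we use $O(q\log q)=O(N/\log N)$ channels. The branch vectors are two copies of the list from Proposition 5(b), together with the unit vectors used in (a). There are $O(N/\log N)$ of them. Each feature contributes at most two locations, so the data are balanced for large $N$.

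Read each unknown from its first copy. Steps (a)–(e) verify both conditions for an extension, and Proposition 6 supplies $\lambda$. The solution is recovered from $W$ by cumulative sums along the left side. ∎

**Corollary.** *Assume (H), and let $d=2$, $a\ge N\log^4N$ and $\delta>0$. There is a constant $C$ for which no $O(N^{4-\delta})$ algorithm trains to tolerance 1 on all balanced data with $\lambda\ge N^{-C}$. This holds even if the algorithm need only succeed on a set of random trunks of probability $1/2$.*

*Proof.* We may assume $\delta<1$. Suppose that such an algorithm exists for every $C$. Given a sparse system of size $D$, take $N=\lceil\sqrt D\log^3D\rceil$. Draw a trunk, apply Theorem 4, train, and check the residual. A bounded number of trials succeeds with probability at least $2/3$. The cost is $\tilde O(D^{2-\delta/2})$ for every $\kappa$, contradicting (H). ∎

## 5 Conclusions

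The exponent 6 of unaligned training can be lowered to $\omega+1$ on an interval, and to $3\omega/2$ for gentle random trunks on a square. Neither algorithm changes the network or interpolates the data. For steep random trunks on a square, the exponent lies between $4$ and $\omega+2$ under (H). The hard instances are aligned data with missing entries, and they use a trunk that the reduction does not choose. Under (H), Theorems 1 and 3 show that this lower bound needs both the second dimension and some assumption of steepness.

Several questions remain. We have not located the transition between slopes of order $\sqrt N$ and slopes of order $N$. The upper and lower exponents differ by $\omega-2$. The lower bounds use chosen data, so random locations may be easier. Finally, our counts are asymptotic and assume exact arithmetic. We have made no experiments, and the logarithmic factors are too large to promise a gain at the network sizes used in [1].
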